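# Interpolation by shallow neural networks with half as many neurons as data points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow network with a non-polynomial activation function can interpolate any $d$ data points with $d$ neurons. In this paper, we ask which activation functions really need that many, and we answer the question for all real analytic ones.

If the activation function is an exponential plus a polynomial, then $d-O(1)$ neurons are necessary. For every other non-polynomial analytic activation function, $(1/2+o(1))d$ neurons interpolate every data set, and the constant $1/2$ is the best possible. Nothing is assumed about the position of the inputs or the growth of the activation function.

In the last sections, we apply the construction to the approximation of polynomials and to the Hessian of the loss.

## 1. Introduction

To locate the interpolation threshold of the double descent curve [1], one has to know how large a network must be before it fits any data. Constantinescu and Popescu [4, Theorem 2.3], extending Pinkus [9, Theorem 5.1], give one answer for nearly all activation functions: $d$ neurons suffice for any $d$ distinct inputs. Their proof solves a linear system for the output weights, so it uses one parameter per neuron, although a neuron has at least three. For which activation functions are the other parameters of no help?

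### 1.1 Interpolation of shallow neural networks

Let $h_\sigma(d)$ be the least width that interpolates every data set of $d$ points. We prove that for a non-polynomial real analytic function $\sigma:\mathbb R\to\mathbb R$,

$$
\lim_{d\to\infty}\frac{h_\sigma(d)}d=1\quad\text{if }\sigma(x)=\text{polynomial}+ce^{ax},
\qquad
\limsup_{d\to\infty}\frac{h_\sigma(d)}d\le\frac12\quad\text{otherwise}.
$$

No rate strictly between $1/2$ and $1$ occurs. For example, the rate is $1$ for $x+e^x$ and exactly $1/2$ for $xe^x$.

For general activation functions and arbitrary inputs, the best earlier bound we know is $d-1$, where one neuron is saved by the output bias [8, Section 9.1]. The closest work is by Sontag [10], who showed that about $d/2$ *sigmoidal* neurons fit any $d$ points to any accuracy. His construction relies on the finite limits of a sigmoid at $\pm\infty$.

For *generic* inputs in $\mathbb R^p$, width $O(d/p)$ suffices [3, 6]. Those results do not apply to arbitrary inputs, and for $p=1$ they give more than $d$ neurons.

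### 1.2 Approximation and the Hessian

The classical proof of density obtains the polynomials of degree less than $d$ as limits of networks of width $d$ [9, Section 3]. We reduce this width by the same factor of two. We also show that, at the reduced width, every data set has an interpolation point where the Hessian of the loss has rank $d$. This complements the generic results of [4, 5].

### 1.3 The method

We construct a narrow network with a zero of order $d$ that survives perturbation. Rescaling the output layer then gives all labels. This last step is the one used in [6], where the zero is obtained by subtracting a network from a copy of itself. See also [2].

Our zero is assembled from small groups of neurons at widely separated scales, in the spirit of Viro's patchworking [12]. The groups come from Gaussian quadrature and from the ratios $\sigma^{(k-1)}\sigma^{(k+1)}/(\sigma^{(k)})^2$. Comparing such invariants at two points in order to detect a symmetry is an idea from Cartan's equivalence method [7].

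## 2. Interpolation of shallow neural networks

A network of width $h$ on $\mathbb R^p$ is a function

$$
f(x)=c+\sum_{j=1}^h v_j\,\sigma(w_j\cdot x+b_j).
$$

A data set consists of distinct inputs $x_i\in\mathbb R^p$ and arbitrary labels $y_i\in\mathbb R$. The number $h_\sigma(d)$ does not depend on $p$, because the inputs may lie on a line and can always be projected injectively onto one.

**Assumption 2.1.** The activation function $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial.

This assumption is in force throughout, and we write $\sigma_k=\sigma^{(k)}$. We call $\sigma$ *exponential* if $\sigma(x)=q(x)+ce^{ax}$ with $q$ a polynomial. A point $z$ is a *center* of $\sigma$ if some $\sigma_k$ is even or odd about $z$.

**Theorem 2.2.** *Let $\sigma$ satisfy Assumption 2.1 and let $d\ge2$.*

1. *If $\sigma$ is exponential and $\deg q\le m$, where $m\ge0$, then $d-m-1\le h_\sigma(d)\le d-1$.*
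2. *If $\sigma$ is not exponential, then*
$$
h_\sigma(d)\le \frac d2+O_\sigma\!\left(\frac d{\log d}\right).
$$
*The error is $O_\sigma(1)$ if $\sigma$ has no center, or if it has a center at which the indices of its nonzero Taylor coefficients have bounded gaps.*
3. *For $\sigma=\arctan$ and for $\sigma(x)=xe^x$, we have $h_\sigma(d)=d/2+O(1)$.*

For instance, tanh, softplus, GELU, SiLU, the Gaussian and the sine have a center at $0$, with gaps eventually equal to $2$. The proof occupies the rest of this section.

### 2.1 Reduction to zeros of high order

For $\theta=(v_j,w_j,b_j)_{j\le h}\in\mathbb R^{3h}$, set

$$
f_\theta(x)=\sum_j v_j\sigma(w_jx+b_j),\qquad
D_k(\theta)=f_\theta^{(k)}(0)=\sum_jv_jw_j^k\sigma_k(b_j).
$$

We also write $D_kf$ for $f^{(k)}(0)$. Intervals of indices consist of positive integers.

**Definition 2.3.** A zero of a smooth map is *regular* if the differential there is onto. A network is a *regular zero on $I$* if its parameter is a regular zero of $(D_k)_{k\in I}$. Let $r(I)$ be the least width of such a network, and put $H(d)=r([1,d-1])$.

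A *link from $m$ to $n$* is a regular zero on $[m+1,n-1]$ with $D_m\ne0$ and $D_n\ne0$. Let $\lambda(m,n)$ be its least width.

We repeatedly use the implicit function theorem in the following form.

**(IFT)** If $\Phi(\epsilon,\theta)$ is smooth and $\theta_0$ is a regular zero of $\Phi(0,\cdot)$, then for small $\epsilon$ the map $\Phi(\epsilon,\cdot)$ has a regular zero, which tends to $\theta_0$ as $\epsilon\to0$.

Regularity can be checked on any smooth family of parameters. It is unaffected by multiplying the equations by nonzero constants.

**Proposition 2.4.** *Every data set of $d$ points is interpolated by a network of width $H(d)$ at which the Jacobian of the $d$ outputs with respect to the parameters has rank $d$. In particular, $h_\sigma(d)\le H(d)$.*

*Proof.* Project the inputs to distinct numbers $t_0,\dots,t_{d-1}$. For $0\le k<d$, let $\Phi_k(\epsilon,\theta,c)$ be $k!$ times the divided difference of $c+f_\theta$ at $\epsilon t_0,\dots,\epsilon t_k$. By the Hermite–Genocchi formula, $\Phi$ extends smoothly to $\epsilon=0$, where it equals $(c+D_0,D_1,\dots,D_{d-1})$.

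At width $H(d)$ this last map has a regular zero. Hence so does $\Phi(\epsilon,\cdot)$ for some $\epsilon\ne0$. Divided differences and values are related by an invertible linear map, so

$$
E(\theta,c)=\big(c+f_\theta(\epsilon t_i)\big)_{0\le i<d}
$$

has a regular zero too. Thus $E$ attains every sufficiently small vector at a point of rank $d$. Multiplying $c$ and all $v_j$ by $s>0$ multiplies $E$ by $s$ and preserves the rank. This gives every label vector. ∎

**Proposition 2.5.** *For adjacent intervals $I,J$ and for $m<n<l$,*

$$
r(I\cup J)\le r(I)+r(J),\qquad r(I)\le|I|,\qquad
\lambda(m,l)\le\lambda(m,n)+\lambda(n,l).
$$

*Proof.* Let $f,g$ be regular zeros on $I,J$, where $I$ ends at $n-1$ and $J$ starts at $n$. Let their parameters vary, and put $F(x)=f(\epsilon^2x)+\epsilon^{2n-1}g(x)$. Divide $D_kF$ by $\epsilon^{2k}$ for $k\in I$ and by $\epsilon^{2n-1}$ for $k\in J$. At $\epsilon=0$ we obtain $D_kf$ and $D_kg$ respectively, so (IFT) gives the first inequality.

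A neuron with $v=0$, $w=1$ and $\sigma_k(b)\ne0$ is a regular zero on $\{k\}$. The second inequality follows.

Now let $f$ be a link from $m$ to $n$ and $g$ a link from $n$ to $l$. Multiply $g$ by a constant so that $D_ng=-D_nf$, and put $F(x)=f(\epsilon x)+\epsilon^ng(x)$. At $\epsilon=0$, the quantity $\epsilon^{-\min(k,n)}D_kF$ equals

$$
D_kf\quad(k<n),\qquad D_nf+D_ng\quad(k=n),\qquad D_kg\quad(k>n).
$$

These vanish for $m<k<l$. The zero is regular, because the first and third groups have independent differentials and rescaling $g$ changes only the middle entry. Apply (IFT). By continuity, $D_mF$ and $D_lF$ are nonzero for small $\epsilon\ne0$. ∎

We also need Gaussian quadrature [11, Section 3.4].

**(GQ)** Let $\mu$ be a positive measure on $(0,\infty)$ with finite moments and infinite support. For $s\ge1$ and $i_0\ge0$, there are distinct $t_1,\dots,t_s>0$ and weights $a_l>0$ such that

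$$
\int t^i\,d\mu=\sum_{l=1}^sa_lt_l^i\qquad(i_0\le i<i_0+2s).
$$

This is the usual rule applied to $t^{i_0}d\mu$. The Jacobian of the right side in $(a_l,t_l)$ is invertible. Indeed, in the coordinates $(a_lt_l^{i_0},t_l)$ it is a confluent Vandermonde matrix with columns multiplied by nonzero numbers.

### 2.2 Activation functions with a center

**Proposition 2.6.** *If $\sigma$ has a center, then $H(d)\le d/2+O_\sigma(d/\log d)$. If the Taylor gaps at this center are bounded, the error is $O_\sigma(1)$.*

*Proof.* Translate the center to $0$. There are infinitely many $N$ with $\sigma_N(0)\ne0$, and all large ones have the same parity. List the large ones as $N_0<N_1<\cdots$. Each *block* $B_j=[N_{j-1}+1,N_j]$ then has even length $g_j$.

For $0\le i<g_j$, Taylor's formula gives

$$
D_{N_j-i}\big[v\sigma(\epsilon w(x+t))\big]
=\frac{\epsilon^{N_j}\sigma_{N_j}(0)}{i!}\big(vw^{N_j}t^i+O(\epsilon)\big),\tag{1}
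$$

where the remainder is analytic in all variables.

*Claim 1. If $I$ is a union of consecutive blocks, the longest of length $G$, then $r(I)\le(|I|+G)/2$.*

By (1) and (IFT), it suffices to find a regular zero, with this many terms, of

$$
M_{j,i}=\sum_lv_lw_l^{N_j}t_l^i\qquad(B_j\subset I,\ 0\le i<g_j).
$$

For $0\le a<G/2$, let $J_a=\{j:B_j\subset I,\ g_j>2a\}$. Since the $g_j$ are even, these are exactly the $j$ that occur with $i=2a$, and also those that occur with $i=2a+1$.

Take a group of $|J_a|+1$ terms with distinct positive $w_l$. By Descartes' rule of signs, all maximal minors of $(w_l^{N_j})_{j\in J_a,\,l}$ are nonzero. So this matrix is onto and has a kernel vector $(v_l)$ with no zero entry. Set every $t_l=1$. The map $(v,t)\mapsto(vt^{2a},vt^{2a+1})$ is a local diffeomorphism at $(v_l,1)$. Hence the group is a regular zero of the equations with $i\in\{2a,2a+1\}$.

To combine the groups, replace $(v_l,t_l)$ in group $a$ by $(\eta^{4a^2+2a}v_l,\eta^{-4a}t_l)$. Its contribution to $M_{j,i}$ is multiplied by $\eta$ to the power

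$$
4a^2+2a-4ai=\big(2a+\tfrac12-i\big)^2-\big(i-\tfrac12\big)^2 .
$$

This exponent has its unique minimum at $a=\lfloor i/2\rfloor$. Divide each equation by that least power. At $\eta=0$ the groups decouple, so (IFT) applies. The number of terms is $\sum_a(|J_a|+1)=(|I|+G)/2$.

*Claim 2. If $I$ is an interval of length $2s$ inside one block $B_j$, then $r(I)\le s+2$.*

Write $N=N_j$, and choose $b>0$ so that $\sigma_{N+1}$ has no zero in $(0,b]$. For $N-i\in I$, Taylor's formula with integral remainder gives

$$
i!\,\sigma_{N-i}(b)=\sigma_N(0)\,b^i+\int_0^bt^i\sigma_{N+1}(b-t)\,dt .
$$

The density has constant sign, so (GQ) writes the integral as $\sum_{l=1}^sa_lt_l^i$. Put $a_0=\sigma_N(0)$ and $t_0=b$, and consider

$$
F(x)=\sigma(x+b)-\sum_{l=0}^s\frac{a_l}{\epsilon^N\sigma_N(0)}\,\sigma(\epsilon(x+t_l)).
$$

By (1), the derivatives $(D_kF)_{k\in I}$ extend smoothly to $\epsilon=0$ and vanish there. Their Jacobian in $(a_l,t_l)_{l\ge1}$ is invertible, and (IFT) proves the claim.

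To finish, let $d>N_0$, and let $n_G$ be the number of blocks inside $[1,d-1]$ that are longer than $G$. We have $\sum_{G\ge1}n_G\le d$ and $\sum_{G\le\sqrt d}1/G\ge\frac12\log d$. Hence some integer $1\le G\le\sqrt d$ satisfies $Gn_G\le2d/\log d$.

Apply Claim 2 to the $n_G$ long blocks and to the last incomplete block, extended by one index if its length is odd. The remaining blocks form at most $n_G+1$ runs, to which we apply Claim 1. Proposition 2.5 yields

$$
H(d)\le N_0+\frac d2+(n_G+1)\Big(\frac G2+2\Big)=\frac d2+O_\sigma\Big(\frac d{\log d}\Big).
$$

If the gaps are bounded, take $G=\max_jg_j$ instead, so that $n_G=0$. ∎

### 2.3 Activation functions without a center

Throughout this subsection we add the following hypothesis.

**Assumption 2.7.** The function $\sigma$ is not exponential and has no center.

Define the meromorphic functions

$$
\rho_k=\frac{\sigma_{k+1}}{\sigma_k},\qquad
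R_k=\frac{\sigma_{k-1}\sigma_{k+1}}{\sigma_k^2}=\frac{\rho_k}{\rho_{k-1}} .
$$

Differentiation gives

$$
\Big(\frac{\sigma_{k-1}}{\sigma_k}\Big)'=1-R_k,\qquad
\frac{R_k'}{R_k}=\rho_{k-1}-2\rho_k+\rho_{k+1}.\tag{2}
$$

No $R_k$ is constant. Otherwise $\sigma_{k-1}/\sigma_k$ would be affine, and $\sigma_{k-1}$ would equal either $ce^{ax}$ or, for $x>z$, a power $c(x-z)^a$. The first case makes $\sigma$ exponential. In the second, analyticity at $z$ makes $\sigma$ a polynomial.

A *fold* of $R_k$ is a local extremum or a pole of even order.

#### 2.3.1 Links with two and three neurons

**Proposition 2.8.** *If $k\ge3$ and $R_k$ has a fold, then there is a link of width $2$ from $k-2$ to $k+2$. It can be chosen with $(D_{k+3},D_{k+4})\ne(0,0)$, unless*

$$
\sigma_{k+3}\,\sigma_{k-1}^3=C\sigma_k^4\quad\text{on }\mathbb R\text{ for some }C\ne0.\tag{3}
$$

*Proof.* Near the fold $z$, either $R_k-R_k(z)$ or $1/R_k$ is, up to sign, an even power of an analytic coordinate vanishing at $z$. Changing the sign of this coordinate gives an analytic map $\psi$ with

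$$
\psi(z)=z,\qquad\psi'(z)=-1,\qquad R_k\circ\psi=R_k .
$$

Choose an interval $T=(z,z+\delta)$ on which $R_k'$, $\sigma_i$ and $\sigma_i\circ\psi$ have no zeros, for $k-2\le i\le k+4$. There are unique nonvanishing analytic functions $v,w$ on $T$ such that

$$
U_i(b):=v(b)\,w(b)^i\,\sigma_i(\psi(b))
$$

equals $\sigma_i(b)$ for $i=k-1,k$. Since $R_k\circ\psi=R_k$, we also have $U_{k+1}=\sigma_{k+1}$.

The network

$$
g_b(x)=\sigma(x+b)-v(b)\,\sigma\big(w(b)x+\psi(b)\big)
$$

has $D_ig_b=\sigma_i(b)-U_i(b)$, which vanishes for $i\in[k-1,k+1]$. The Jacobian of these three quantities in the parameters of the first neuron has rows $\sigma_i(b)\,(1,i,\rho_i(b))$. It is invertible by (2), since $R_k'(b)\ne0$. Thus $g_b$ is a regular zero on $[k-1,k+1]$.

It remains to examine the neighboring derivatives. Let $S$ be the set of $i\in[k-2,k+4]$ with $U_i\equiv\sigma_i$ on $T$. With $\alpha=v'/v$, $\beta=w'/w$ and $\gamma=\psi'/w$, we have $U_i'=(\alpha+i\beta)U_i+\gamma U_{i+1}$. Therefore

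$$
\alpha+i\beta+(\gamma-1)\rho_i=0\qquad\text{whenever }i,\ i+1\in S.\tag{4}
$$

In particular, (4) holds for $i=k-1,k$.

If $\gamma\equiv1$, then $\alpha=\beta=0$. So $v$, $w$ and $\psi'$ are constant, $\psi(b)=2z-b$, and $\sigma_k(b)=C\sigma_k(2z-b)$ on $\mathbb R$. Applying this twice gives $C=\pm1$, so $z$ is a center, which is excluded.

Hence $\gamma\not\equiv1$, and $\rho_i$ is an affine function of $i$ on the set of indices satisfying (4). We draw three consequences.

- If $k+2\in S$, then $R_k$ is constant by (2), which is impossible.
- If $k-2\in S$, then $R_{k-1}$ is constant, which is also impossible.
- If $k+3,k+4\in S$, then $\rho_{k+3}=4\rho_k-3\rho_{k-1}$, which integrates to (3).

For $i\notin S$, the function $\sigma_i-U_i$ has isolated zeros. Any $b\in T$ avoiding them gives the required link. ∎

**Proposition 2.9.** *Let $n\ge5$. Suppose that $R_{n-2}$ has a fold, and that $\sigma_{n+1}$ changes sign at a point $z$ with $\sigma_{n-1}(z)\sigma_n(z)\ne0$. Then $\lambda(n-4,n+2)\le3$.*

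*Proof.* For $k=n-2$, identity (3) reads $\sigma_{n+1}\sigma_{n-3}^3=C\sigma_{n-2}^4$. It would force $\sigma_{n-3}$ to vanish to odd order at $z$. This order would be $1$, because $\sigma_{n-1}(z)\ne0$. But then only the left side vanishes at $z$. So (3) fails, and Proposition 2.8 provides a link $\theta_0$ of width $2$ from $n-4$ to $n$ with

$$
\big(D_{n+1}(\theta_0),D_{n+2}(\theta_0)\big)\ne(0,0).
$$

Let $\xi$ be the tangent vector at $\theta_0$ to the translations $b_j\mapsto b_j+tw_j$. Then $dD_i(\xi)=D_{i+1}(\theta_0)$. In particular, the differential of $(D_{n-3},D_{n-2},D_{n-1})$ sends $\xi$ to $(0,0,D_n(\theta_0))\ne0$. Restrict $\theta$ to a three-dimensional affine space through $\theta_0$ that contains the direction $\xi$ and on which this differential is invertible.

Consider $F(x)=f_\theta(\epsilon x)+\epsilon^nv\sigma(x+b)$. For $\epsilon\ne0$, the equations $D_iF=0$ with $n-3\le i\le n$ are equivalent to

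$$
D_i(\theta)+\epsilon^{n-i}v\sigma_i(b)=0.\tag{5}
$$

Since $\sigma_n(z)\ne0$, the implicit function theorem gives analytic solutions $\theta(\epsilon,b)$ and $v(\epsilon,b)\ne0$ near $(0,z)$, with $\theta(0,b)=\theta_0$. Differentiating the first three equations in $\epsilon$ and using $\sigma_{n-1}(z)\ne0$, we see that $\partial_\epsilon\theta(0,z)$ is a nonzero multiple of $\xi$.

Along these solutions, therefore,

$$
\epsilon^{-n}D_{n+1}F=v\sigma_{n+1}(b)+\epsilon D_{n+1}(\theta)
=v\big(\sigma_{n+1}(b)+\epsilon^j\kappa(\epsilon,b)\big),\tag{6}
$$

with $\kappa$ analytic and $\kappa(0,z)\ne0$. Here $j=1$ if $D_{n+1}(\theta_0)\ne0$. Otherwise $j=2$, because $dD_{n+1}(\xi)=D_{n+2}(\theta_0)\ne0$.

Since $\sigma_{n+1}$ changes sign at $z$, the last bracket in (6) has zeros $(\epsilon,b)\to(0,z)$ with $\epsilon\ne0$. Its $\epsilon$-derivative there is $\epsilon^{j-1}(j\kappa+\epsilon\,\partial_\epsilon\kappa)\ne0$. Together with the regularity of (5), this makes $F$ a regular zero on $[n-3,n+1]$.

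Along these zeros, $\epsilon^{4-n}D_{n-4}F\to D_{n-4}(\theta_0)\ne0$. By (6) and analyticity, we also have $\epsilon^2=O(|\sigma_{n+1}(b)|)=o(|\sigma_{n+2}(b)|)$. Thus

$$
\epsilon^{-n}D_{n+2}F=v\sigma_{n+2}(b)+\epsilon^2D_{n+2}(\theta)
$$

is eventually nonzero, and $F$ is a link. ∎

#### 2.3.2 The case of derivatives that change sign

**Proposition 2.10.** *If $\sigma_k$ changes sign for all large $k$ of one parity, then $H(d)\le d/2+O_\sigma(1)$.*

*Proof.* Call a large $k$ of this parity *bad* if $R_k$ has no fold.

*Claim. For every sufficiently large bad $k$, the function $\sigma_{k-1}$ does not change sign, and $\sigma_{k+1}$ changes sign at a point where $\sigma_{k-1}\sigma_k\ne0$.*

If $\sigma_k$ has a zero of order $s\ge1$ at which $\sigma_{k-1}\ne0$, then $R_k$ has a pole of order $s+1$ there. So for bad $k$, every sign change of $\sigma_k$ is a zero of $\sigma_{k-1}$, of even order. Let $z$ be one such point and $m$ this order.

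The function $\sigma_{k-1}$ has no other zero, since between two zeros it would have an extremum with nonzero value. This proves the first assertion. It also shows that $|\sigma_{k-1}|$ increases away from $z$.

We have $R_k(z)=1-1/m>0$. Suppose that $R_k$ has no zero. As it has no fold, it then decreases away from $z$ along a whole half-line, staying in $(0,1-1/m)$. On this half-line, (2) gives $|\sigma_{k-1}/\sigma_k|\ge|x-z|/m$, and so $\sigma_{k-1}(x)=O(|x|^m)$.

Thus $\sigma$ has polynomial growth in that direction, while also $|\sigma(x)|\ge c|x|^{k-1}$ eventually, for some $c>0$. In each of the two directions, this is possible for only finitely many $k$.

For large bad $k$, therefore, $R_k$ has a zero $z'\ne z$. Its order is odd because there is no fold. We know that $\sigma_{k-1}(z')\ne0$, and $\sigma_k(z')\ne0$ because $z'$ is not a pole. Hence $\sigma_{k+1}$ changes sign at $z'$, and the claim is proved.

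By the claim, two large indices $k-2$ and $k$ cannot both be bad, since $\sigma_{k-1}$ would both change sign and keep its sign. So there is $n_0\ge7$ such that every $n\ge n_0$ of the given parity falls into one of two cases.

- If $n-2$ is not bad, then $\lambda(n-4,n)\le2$ by Proposition 2.8.
- If $n-2$ is bad, then $R_{n-4}$ has a fold, and $\lambda(n-6,n)\le3$ by the claim and Proposition 2.9.

Start from $n\in\{d,d+1\}$ and step down in this way to the first index $l<n_0$. Proposition 2.5 gives $\lambda(l,n)\le(n-l)/2$. Hence $H(d)\le l+(n-l)/2\le(d+n_0)/2$. ∎

#### 2.3.3 The case of derivatives of constant sign

**Proposition 2.11.** *If $\sigma_k$ does not change sign for infinitely many even $k$ and infinitely many odd $k$, then $H(d)\le d/2+O_\sigma(1)$.*

*Proof.* Let $P$ be the set of indices $k$ for which $\sigma_k$ does not change sign. Choose $k<l$ in $P$ with $l-k$ odd. Replacing $\sigma(x)$ by $\pm\sigma(\pm x)$, we may assume that $\sigma_k,\sigma_l\ge0$. For $x\le0$, the Lagrange remainder of order $l-k$ for $\sigma_k$ at $0$ is nonpositive. Hence

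$$
0\le\sigma_k(x)=O(|x|^{l-k-1})\qquad(x\to-\infty).
$$

Since $P$ is infinite, Rolle's theorem shows that every derivative of $\sigma$ has finitely many zeros. So every $\sigma_j$ is monotone near $-\infty$, and the bound above forces its limit to be $0$ when $j\ge l$. Integrate from $-\infty$, starting with arbitrarily large indices in $P$. We find that all $\sigma_j$ with $j\ge l$ have the same strict sign, which must be positive.

Bernstein's theorem [13, Chapter IV] says that a function on $\mathbb R$ which is nonnegative together with all its derivatives has the form $\int_{[0,\infty)}e^{tx}d\mu(t)$ with $\mu\ge0$. One more differentiation removes any atom at $0$. Thus, for $K=l+1$ and a positive measure $\mu$ on $(0,\infty)$,

$$
\sigma_{K+i}(x)=\int t^ie^{tx}\,d\mu(t)\qquad(i\ge0).
$$

The measure is not a single atom, since $\sigma$ is not exponential. By the Cauchy–Schwarz inequality, $R_j>1$ for $j>K$.

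If $\mu$ has finite support, each of these $R_j$ tends to $1$ at $\pm\infty$, so it has a maximum, which is a fold. Then $\lambda(j-2,j+2)\le2$ for all large $j$, and Proposition 2.5 finishes the proof.

Suppose that the support is infinite, and fix $s\ge1$. By (2),

$$
\int_0^\infty(R_j-1)\,dx\le\frac{\sigma_{j-1}(0)}{\sigma_j(0)}<\infty .
$$

So along some sequence of points $b$, all $R_j(b)$ with $K<j<K+2s$ tend to $1$. Along this sequence,

$$
c_i(b):=\frac{\sigma_{K+i}(b)}{\sigma_K(b)\,\rho_K(b)^i}\longrightarrow1\qquad(0\le i<2s).
$$

By (GQ) and the inverse function theorem, for some such $b$ the system

$$
\sum_{j=1}^sa_jt_j^i=\frac{\sigma_{K+i}(0)}{c_i(b)}\qquad(0\le i<2s)
$$

has a solution with $t_j>0$ and invertible Jacobian.

Take neurons with bias $b$, weights $w_j=t_j/\rho_K(b)$ and output weights $v_j=a_j/(w_j^K\sigma_K(b))$. The $j$th has $D_{K+i}=a_jt_j^ic_i(b)$. Their sum minus $\sigma(x)$ is therefore a regular zero on $[K,K+2s-1]$ of width $s+1$. With $s=\lceil d/2\rceil$, we obtain $H(d)\le K+\lceil d/2\rceil$. ∎

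### 2.4 Proof of Theorem 2.2

Propositions 2.4 and 2.5 give $h_\sigma(d)\le H(d)\le d-1$. Propositions 2.6, 2.10 and 2.11 cover every non-exponential $\sigma$, which proves part 2.

For the lower bounds, take $d$ points on a line with alternating labels $\pm1$. On that line, an interpolant $f$ of width $h$ is nonconstant and has at least $d-1$ zeros. We use the classical consequence of Rolle's theorem that a nonzero sum $\sum_jq_j(x)e^{a_jx}$, with real $a_j$ and polynomials $q_j$ of degree at most $m_j$, has at most $\sum_j(m_j+1)-1$ real zeros.

If $\sigma$ is exponential, then $f$ is a polynomial of degree at most $m$ plus $h$ exponentials. Hence $d-1\le h+m$, which proves part 1.

If $\sigma(x)=xe^x$, the same count gives $d-1\le2h$. This function has no center, since $\sigma_k(x)=(x+k)e^x$.

If $\sigma=\arctan$, then $f'$ is a nonzero rational function whose numerator has degree at most $2h-2$. Hence $d-2\le2h-2$. This function has a center at $0$ with gaps $2$.

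In both cases part 2 gives the matching upper bound, which proves part 3. ∎

## 3. Approximation of polynomials at fixed width

The same regular zero shortens the usual proof of density.

**Corollary 3.1.** *Let $\sigma$ satisfy Assumption 2.1 and not be exponential. Every polynomial on $\mathbb R$ of degree less than $d$ is a limit, uniformly on compact sets, of networks of width $H(d)\le(1/2+o(1))d$.*

*Proof.* Let $q$ be the polynomial and $\theta_0$ a regular zero on $[1,d-1]$. For small $\epsilon>0$, choose $\theta_\epsilon\to\theta_0$ with $D_k(\theta_\epsilon)=\epsilon^{d-k-1/2}q^{(k)}(0)$ for $1\le k<d$. By Taylor's formula,

$$
q(0)+\epsilon^{1/2-d}\big(f_{\theta_\epsilon}(\epsilon x)-f_{\theta_\epsilon}(0)\big)=q(x)+O(\epsilon^{1/2})
$$

on compact sets. ∎

On a compact interval, networks of width $h$ therefore approximate every continuous function at least as well as polynomials of degree $(2-o(1))h$.

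## 4. The Hessian at the interpolation points

Let $L=\sum_i(f(x_i)-y_i)^2$ be the loss of a network of width $h$, which has $n=(p+2)h+1$ parameters. Put $M=L^{-1}(0)$.

**Corollary 4.1.** *Let $h\ge H(d)$. For every data set, $M$ contains a point at which the Hessian of $L$ has $d$ positive eigenvalues and $n-d$ zero eigenvalues. For any fixed distinct inputs and almost all labels, $M$ is a nonempty manifold of dimension $n-d$, and the Hessian has this form at all its points.*

*Proof.* On $M$ the Hessian equals $2J^TJ$, where $J$ is the Jacobian of the $d$ outputs. Proposition 2.4 gives a point of $M$ where $J$ has rank $d$, and extra neurons can be given output weight zero. By Sard's theorem, almost every label vector is a regular value, as in [5]. ∎

The second statement cannot be extended to all labels. For zero labels, the zero parameter lies in $M$, and the Hessian there has rank one.

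## 5. Extensions and Comments

The saving requires hidden weights that depend on the labels. With a frozen hidden layer, as in the random initialization of [4, Section 5], the outputs form a linear space of dimension at most $h+1$. So $d-1$ neurons are needed. Our construction uses widely separated scales and gives no bound on the size of the weights.

Analyticity cannot be replaced by any finite degree of smoothness. For $\sigma(x)=\max(x,0)^m$, the $m$th derivative of a network on the line is a step function with at most $h$ jumps. The network thus has at most $h+m$ sign changes, and $h_\sigma(d)\ge d-m-1$. We do not know whether the dichotomy holds for all $C^\infty$ functions.

The constant $1/2$ is optimal for the class as a whole, and individual activation functions may do better. Counting parameters on a line gives $h_\sigma(d)\ge(d-1)/3$ by Sard's theorem. Under Assumption 2.1 we conclude that

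$$
\limsup_{d\to\infty}\frac{h_\sigma(d)}d\in\Big[\frac13,\frac12\Big]\cup\{1\}.
$$

The error $O(d/\log d)$ arises only for functions with a center at which the Taylor gaps are unbounded. We do not know whether it can be replaced by $O(1)$ in that case too.
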